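\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cD}{\mathcal{D}}

\title[A Short Proof of Zhu's Theorem]{Sequence Reconstruction over the Binary Deletion Channel: A Short Proof of Zhu's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the list version of Levenshtein's sequence reconstruction problem for the binary deletion channel. Zhu found the largest number of subsequences of length $n-t$ that $\ell$ distinct binary sequences of length $n$ can share, for $\ell\geq 3$, $t\geq 1$ and $n\geq t+\ell-1$. We give a short, self-contained proof of this theorem in its full range. An explicit injection splits the $\ell$ sequences at the first position where they disagree, and the upper bound follows by induction on $\ell$ alone. The same argument gives Levenshtein's binary formula for $\ell=2$.
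\end{abstract}
\maketitle

\section{Introduction}

In the sequence reconstruction problem of Levenshtein \cite{Lev1,Lev2}, a receiver sees several distinct corrupted copies of a codeword and has to recover it. The number of copies needed is governed by the largest intersection of two error balls. For the deletion channel, Levenshtein computed this intersection when the two centers are only required to be distinct. For binary centers, Gabrys and Yaakobi \cite{GY} treated pairs taken from a single-deletion-correcting code, and Pham, Goyal, and Kiah \cite{PGK} found the asymptotics for any fixed minimum distance and radius.

If the receiver may output a list of $\ell-1$ candidates, then intersections of $\ell$ balls take the place of intersections of two. For substitution errors this problem was studied by Yaakobi and Bruck \cite{YB} and by Junnila, Laihonen, and Lehtil\"a \cite{JLL}. For deletions it was studied by Zhu \cite{Zhu}, whose theorem is the subject of this paper.

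For $x\in\{0,1\}^n$, let $\cD_t(x)$ be the set of subsequences of $x$ of length $n-t$, and put
$$N(n,\ell,t):=\max_{X\subseteq\{0,1\}^n,\ |X|=\ell}\ \Bigl|\bigcap_{x\in X}\cD_t(x)\Bigr|.$$
Thus $N(n,\ell,t)+1$ distinct outputs of a channel that deletes $t$ symbols leave at most $\ell-1$ candidates for the input. Write $D(n,t):=\sum_{i=0}^t\binom{n-t}{i}$. Empty sums are zero, and so is a binomial coefficient whose lower index is negative or exceeds the upper index.

\begin{theorem}[Zhu \cite{Zhu} for $\ell\geq3$; Levenshtein \cite{Lev2} for $\ell=2$]\label{thm:main}
If $\ell\geq2$, $t\geq1$, and $n\geq t+\ell-1$, then
\begin{align}
N(n,\ell,t)&=\sum_{i=1}^{\ell-2}D(n-2i,t-i)+2D(n-2(\ell-1),t-(\ell-1))\label{eq:sum}\\
&=D(n-1,t-1)+\binom{n-t-\ell+1}{t-\ell+1}.\label{eq:closed}
\end{align}
\end{theorem}

The upper bound in \cite{Zhu}, the only earlier proof we know for $\ell\geq3$, is an induction on $n+\ell+t$ that takes Levenshtein's theorem as a base case. It removes symbols from the front of the centers and distinguishes four patterns of initial symbols. When all the centers start alike, $n$ decreases while $\ell$ does not, so the condition $n\geq t+\ell-1$ can be lost. The boundary $n=t+\ell-1$ then needs three further cases. One of them rests on a description of the sequences of length $2m$ that contain every sequence of length $m$.

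\emph{Our Contributions.} We leave the common prefix of the centers in place and cut where it ends. The new ingredient is Lemma~\ref{lem:split}, which bounds the number of common subsequences of a family by the corresponding numbers for two smaller families. Every use of the induction hypothesis now lowers $\ell$, so the condition $n\geq t+\ell-1$ is inherited and the boundary analysis disappears. The induction starts from a single ball, and Levenshtein's theorem becomes a consequence.

For the lower bound we use Zhu's sequences, and the form \eqref{eq:closed} lets us count their common subsequences without a recursion. For $t<\ell-1$, where its last term vanishes, this form already appears in \cite{Zhu}, as does the inequality in Lemma~\ref{lem:binomial}(b). The idea of complementing a suffix to compare numbers of subsequences, which enters Lemma~\ref{lem:split}, was used for a single sequence by Liron and Langberg \cite{LL}. Everything we need is proved below.

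\section{Preliminaries and Tools}

All sequences are binary and may be empty. We write $y\preceq x$ if $y$ is a subsequence of $x$, and $\bar x$ for the bitwise complement of $x$. For a set $U$ of sequences, $pU:=\{pu:u\in U\}$ and $\bar U:=\{\bar u:u\in U\}$. The alternating sequence $1010\cdots$ of length $n$ is denoted by $a_n$. Throughout, $k:=n-t$.

The first lemma is classical and goes back to Calabi; see \cite{HR}.

\begin{lemma}\label{lem:ball}
If $0\leq t\leq n$ and $x\in\{0,1\}^n$, then $|\cD_t(x)|\leq D(n,t)$, with equality when $x$ is alternating.
\end{lemma}

\begin{proof}
Both sides are $1$ if $t=0$ or $t=n$. Otherwise write $x=\alpha\beta x'$ with symbols $\alpha,\beta$. Then $\cD_t(x)\subseteq\alpha\cD_t(\beta x')\cup\bar\alpha\cD_{t-1}(x')$, with equality if $\beta=\bar\alpha$. Pascal's rule gives $D(n,t)=D(n-1,t)+D(n-2,t-1)$, so the claim follows by induction on $n$.
\end{proof}

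For $t\geq0$ and $1\leq\ell\leq k+1$, define
$$N_\ell(n,t):=D(n-1,t-1)+\binom{k-\ell+1}{t-\ell+1}.$$
In particular, $N_1(n,t)=D(n,t)$.

\begin{lemma}\label{lem:binomial}
Let $t\geq1$ and $2\leq\ell\leq k+1$.
\begin{enumerate}
\item[(a)] $N_\ell(n,t)$ equals the right-hand side of \eqref{eq:sum}.
\item[(b)] If $i,j\geq1$ and $i+j=\ell$, then $N_i(n-2,t-1)+N_j(n-2,t-1)\leq N_\ell(n,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\leq r\leq k$, put $b_r=\sum_{s<t-r}\binom{k-r}{s}$ and $c_r=\binom{k-r}{t-r}$. Then $N_\ell(n,t)=b_0+c_{\ell-1}$, and Pascal's rule gives $b_{r-1}=2b_r+c_r$ for $r\geq1$.

(a) Since $D(n-2r,t-r)=b_r+c_r=b_{r-1}-b_r$, the right-hand side of \eqref{eq:sum} telescopes to $b_0-b_{\ell-2}+2(b_{\ell-1}+c_{\ell-1})=b_0+c_{\ell-1}$.

(b) The two sides are $2b_1+c_i+c_j$ and $2b_1+c_1+c_{i+j-1}$. The sequence $c_0,\dots,c_k$ is convex, because $c_{r-1}-2c_r+c_{r+1}=\binom{k-r-1}{t-r+1}\geq0$ for $0<r<k$. Hence $c_i+c_j\leq c_1+c_{i+j-1}$.
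\end{proof}

\section{The Intersection of $\ell$ Deletion Balls}

By Lemma~\ref{lem:binomial}(a), Theorem~\ref{thm:main} amounts to the equality $N(n,\ell,t)=N_\ell(n,t)$. We prove the two inequalities in turn.

\subsection{The Lower Bound}
All the centers will contain the same alternating sequence of length $n-1$. Its subsequences account for the first term of $N_\ell(n,t)$.

\begin{theorem}\label{thm:lower}
If $\ell\geq2$, $t\geq1$, and $n\geq t+\ell-1$, then $N(n,\ell,t)\geq N_\ell(n,t)$.
\end{theorem}

\begin{proof}
Put $r=\ell-1$, and let $w=0101\cdots$ have length $n-1$. Doubling one symbol of $w$ or prepending a $1$ gives $n\geq\ell$ distinct supersequences of $w$ of length $n$. Any $\ell$ supersequences of this length share the $D(n-1,t-1)$ members of $\cD_{t-1}(w)$. This suffices if $t<r$.

If $t\geq r$, then $n\geq2r$, and we choose the $\ell$ distinct sequences
$$x_j=(01)^j(10)^{r-j}a_{n-2r},\qquad 0\leq j\leq r.$$
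Each contains $w$: delete the first symbol if $j=0$, and the symbol in position $2j$ otherwise. Each also contains the $D(n-2r,t-r)$ sequences $1^rz$ with $z\in\cD_{t-r}(a_{n-2r})$. If $1^rz\preceq w$, then $z$ is embedded after position $2r$ of $w$. By Lemma~\ref{lem:ball}, this happens for at most $D(n-2r-1,t-r-1)$ sequences $z$ (for none if $t=r$). So the intersection has at least
$$D(n-2r,t-r)-D(n-2r-1,t-r-1)=\binom{k-r}{t-r}$$
members outside $\cD_{t-1}(w)$.
\end{proof}

\subsection{The Upper Bound}
For a nonempty set $X$ of sequences and $m\geq1$, let $\chi_m(X)$ be the set of sequences of length $m$ that \emph{begin with $0$} and are subsequences of every member of $X$. Since $y\preceq x$ if and only if $0y\preceq0x$, for $X\subseteq\{0,1\}^n$ we have
\begin{equation}\label{eq:zero}
\Bigl|\bigcap_{x\in X}\cD_t(x)\Bigr|=|\chi_{k+1}(0X)|.
\end{equation}

The added $0$ ensures that the centers have a nonempty common prefix. If this prefix ends in $\alpha$, then at that place some centers read $\alpha\alpha$ and the others read $\alpha\bar\alpha$. Two different symbols cannot both be embedded in the first block, and two equal symbols cannot both be embedded in the second. The next lemma turns this observation into an injection.

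\begin{lemma}\label{lem:split}
Let $X=p\alpha\alpha U\cup p\alpha\bar\alpha V$, where $p$ is a sequence, $\alpha$ is a symbol, and $U,V$ are nonempty sets of sequences. Then for every $k\geq1$,
$$|\chi_{k+1}(X)|\leq|\chi_k(p\bar U)|+|\chi_k(pV)|.$$
\end{lemma}

\begin{proof}
The set $P=\chi_k(\{p\})$ is contained in both $\chi_k(p\bar U)$ and $\chi_k(pV)$. At most $2|P|$ members of $\chi_{k+1}(X)$ have their prefix of length $k$ in $P$. It therefore suffices to map the other members injectively into the disjoint union of $\chi_k(p\bar U)\setminus P$ and $\chi_k(pV)\setminus P$.

Write such a member as $y=h\gamma z$, where $\gamma$ is a symbol and $h\gamma$ is the shortest prefix of $y$ that is not a subsequence of $p$. Then $h\preceq p$, and $z$ is nonempty because $h\gamma$ has length at most $k$. Every embedding of $y$ in a member of $X$ places this $\gamma$ beyond $p$, so
$$\gamma z\preceq\alpha\alpha u\quad\text{and}\quad\gamma z\preceq\alpha\bar\alpha v\qquad\text{for all }u\in U,\ v\in V.$$
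\begin{itemize}
\item If $z$ begins with $\bar\gamma$, then $z\preceq u$ for all $u\in U$, since $\gamma\bar\gamma\neq\alpha\alpha$. Hence $h\bar z\preceq p\bar u$, and we send $y$ to $h\bar z$ in the first set.
\item If $z$ begins with $\gamma$, then $z\preceq v$ for all $v\in V$, since $\gamma\gamma\neq\alpha\bar\alpha$. Hence $hz\preceq pv$, and we send $y$ to $hz$ in the second set.
\end{itemize}
In both cases the image has length $k$ and still begins with $h\gamma$. So it begins with $0$ and lies outside $P$, as required. Moreover, $h\gamma$ is the shortest prefix of the image that is not a subsequence of $p$. The image thus determines $h$ and $\gamma$, and once we know which set it was sent to, it determines $z$. The map is therefore injective.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\ell\geq1$, $t\geq0$, and $n\geq t+\ell-1$, and put $k=n-t$. Every set $X$ of $\ell$ sequences of length $n+1$ satisfies $|\chi_{k+1}(X)|\leq N_\ell(n,t)$.
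\end{theorem}

\begin{proof}
We use induction on $\ell$. If $0y\preceq x$, then $y$ is a subsequence of the last $n$ symbols of $x$, so the case $\ell=1$ follows from Lemma~\ref{lem:ball}. Let $\ell\geq2$, so that $k\geq1$. We may assume $t\geq1$, since $\chi_{n+1}(X)$ is empty.

Suppose that some $x\in X$ begins with $1$. Then $0y\preceq x$ forces $y$ to be a subsequence of the last $n-1$ symbols of $x$. By Lemma~\ref{lem:ball}, $|\chi_{k+1}(X)|\leq D(n-1,t-1)\leq N_\ell(n,t)$.

Otherwise the longest common prefix of the members of $X$ is nonempty; call it $p\alpha$. Then $X=p\alpha\alpha U\cup p\alpha\bar\alpha V$, where $i=|U|$ and $j=|V|$ are positive and $i+j=\ell$. The sets $p\bar U$ and $pV$ consist of $i$ and $j$ distinct sequences of length $n-1$. Since $i,j\leq\ell-1$ and $n-2\geq(t-1)+(\ell-1)-1$, the induction hypothesis applies to both with parameters $(n-2,t-1)$. Lemmas~\ref{lem:split} and~\ref{lem:binomial}(b) now give
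\[
|\chi_{k+1}(X)|\leq N_i(n-2,t-1)+N_j(n-2,t-1)\leq N_\ell(n,t).\qedhere
\]
\end{proof}

By \eqref{eq:zero}, it follows that $N(n,\ell,t)\leq N_\ell(n,t)$. Together with Theorem~\ref{thm:lower}, this proves Theorem~\ref{thm:main}.

\section{Conclusion and Open Problems}

We have derived Zhu's formula for binary sequences, with $t\geq1$ and $n\geq t+\ell-1$, from one injection and the bound for a single ball. The proof also explains the shape of \eqref{eq:sum}. Each split replaces $(n,t)$ by $(n-2,t-1)$, and by convexity the bound is largest when the centers are split off one at a time. They are then isolated after $1,2,\dots,\ell-2,\ell-1,\ell-1$ splits, and each contributes one ball to \eqref{eq:sum}.

Complementation is special to the binary alphabet, and Zhu \cite{Zhu} asks for the $q$-ary analogue of Theorem~\ref{thm:main}.

\medskip\noindent
\textbf{Question 1.} Is there a $q$-ary version of Lemma~\ref{lem:split} that gives a sharp bound?

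\medskip
Lemma~\ref{lem:split} places no restriction on the number of centers, so it may be of use outside the range considered here.

\medskip\noindent
\textbf{Question 2.} What is $N(n,\ell,t)$ for general $\ell$ with $n-t+1<\ell\leq2^n$?

\end{document}
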